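# Lazy Private Prediction from Experts with Small Losses under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a differentially private learner has to change its expert. Li and Ye recently obtained regret $\tilde O(\sqrt{L^\star})$, where $L^\star$ is the loss of the best expert, with a private algorithm that switches $\tilde O(\sqrt{L^\star})$ times. Their guarantee hides the content of a round. We ask what happens when the learner must hide the existence of a round, whose insertion shifts all later rounds.

We determine the minimax regret as a function of the loss bound $L$, the switching budget $K$, the horizon $T$, the number of experts $N$, and the privacy parameters $(\varepsilon,\delta)$. For $\delta\le T^{-3}$, our bounds match within a factor $O(\log^7T)$ once $L$ exceeds $\mathrm{polylog}(N)/\varepsilon$ and $K$ exceeds $O(\log N\log T)$. For two experts and pure privacy with constant $\varepsilon$, the minimax regret is
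$$\tilde\Theta\Big(L/K+\min\big\{L^{2/3},\ \sqrt L\,(T/K)^{1/4}\big\}\Big).$$
Thus all budgets between $L^{1/3}$ and $T/L^{2/3}$ give the same rate, and regret $O(\sqrt L)$ requires $\Omega(T)$ switches even if only $L$ rounds carry any loss. Under approximate privacy, $\tilde O(\sqrt L)$ switches suffice for regret $\tilde O(\sqrt L)$.

## 1 Introduction

In online prediction from experts (OPE), a learner picks an expert $i_t\in[N]$ in each of $T$ rounds and then observes a loss function $\ell_t$. Its regret is the amount by which its total loss exceeds $L^\star$, the total loss of the best expert. When the loss functions come from individuals, we would like the sequence $i_1,\dots,i_T$ to satisfy differential privacy (DP) [8].

A principal tool for private OPE is laziness: a learner that rarely switches has few decisions to protect [4, 5]. Li and Ye [14] carried this approach to the low-loss regime. Their learner waits until its current expert has accumulated substantial loss before it considers a switch. For constant privacy parameters, its regret and its number of switches are both $\tilde O(\sqrt{L^\star})$, so rounds without loss are almost free.

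These results compare inputs that differ in the content of one round. Often, however, a round takes place only because someone participates. Adding a participant then moves every later loss function back by one position. Andersson, Chaturvedi, Henzinger and Safavi [2] call such streams edit neighbors, and show that continual counting remains possible with poly-logarithmic error.

This relation is awkward for a lazy learner. Each switch marks a position in the stream, and a single insertion moves all later marks together. Can a learner with small-loss regret still be lazy? If not, how much must it switch?

### 1.1 Our contribution

We answer both questions for oblivious adversaries. A *switch* is a round $t$ with $i_t\ne i_{t-1}$, and *edit privacy* is DP with respect to edit neighbors (Definition 2.2). Let $d=\lfloor\log_2N\rfloor$, and for a loss bound $L$ and a switching budget $K$ define
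$$B_0=\frac{Ld}{K^2},\qquad B_1=\Big(\frac{Ld}{\varepsilon^2}\Big)^{1/3},\qquad B_2=\frac{\ln(1/\delta)}{\varepsilon},\qquad B_3=\frac d\varepsilon+\sqrt{\frac{Td}{\varepsilon K}},$$
$$B^\star=B_0+\min\{B_1,B_2,B_3\},$$
where $B_2=\infty$ if $\delta=0$. Our results say that privacy and the budget together cost as much as receiving every loss $B^\star$ rounds late.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds. Given $\varepsilon\le1$, $0\le\delta\le1/2$, $L>0$ and $K\ge Cd\log T$, there is an $(\varepsilon,\delta)$-edit-private algorithm that makes at most $K$ switches in expectation on every input. Whenever $L^\star\le L$, its expected regret is*
$$O\Big(\big(\sqrt{LdB^\star}+d^2/\varepsilon\big)\log^7T\Big).$$

Appendix A removes the need to know $L$, at the cost of further factors of $\log T$.

**Theorem 1.2.** *Let $\varepsilon\le1$, $0\le\delta\le T^{-3}$, $d^2/\varepsilon\le L\le T$ and $K\ge d$. Consider the inputs with at most $L$ nonzero loss functions. Every $(\varepsilon,\delta)$-edit-private algorithm that makes at most $K$ switches in expectation on each of them has expected regret $\Omega(\sqrt{LdB^\star})$ on one of them.*

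The term $d^2/\varepsilon$ is dominated when $L\ge (d^2/\varepsilon)\max\{1,d/\ln(1/\delta)\}$, and then the two theorems match. For $N=2$ and $\delta=0$ they give four regimes.

| Switching budget | Minimax regret, up to $\mathrm{polylog}\,T$ |
|---|---|
| $C\log T\le K\le(\varepsilon L)^{1/3}$ | $L/K$ |
| $(\varepsilon L)^{1/3}\le K\le\varepsilon T/(\varepsilon L)^{2/3}$ | $L^{2/3}/\varepsilon^{1/3}$ |
| $\varepsilon T/(\varepsilon L)^{2/3}\le K\le\varepsilon T$ | $\sqrt L\,(T/(\varepsilon K))^{1/4}$ |
| $K\ge\varepsilon T$ | $\sqrt{L/\varepsilon}$ |

In the third regime, a small-loss bound depends polynomially on the horizon. The reason is that the learner must hide its reactions among decoy switches. It cannot know when losses will arrive, so it must produce decoys throughout the game. For example, if $T=L^{10}$ and $\varepsilon=1$, regret $o(L^{2/3})$ requires more than $L^9$ switches on an input with only $L$ nonzero rounds.

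With $\delta=T^{-3}$ this phenomenon disappears, and the rate for $N=2$ is $\tilde\Theta(L/K+\sqrt{L/\varepsilon})$. The quantity $B_2$ describes the whole transition between the two cases.

**Comparison with previous results.** Without privacy, the cost of a switching budget is of order $T\log N/K$ [1], which corresponds to $B_0$. Under the usual neighboring relation and constant $\varepsilon$, pure DP is compatible with $\tilde O(\sqrt{L^\star})$ regret and $\tilde O(\sqrt{L^\star})$ switches [14]. Our theorems show that this pair of guarantees is impossible under pure edit privacy and attainable under approximate edit privacy. At the corner $L=K=T$, our formula reduces, up to logarithmic factors, to the rate $\sqrt{T/\varepsilon}$ of learning with delay $1/\varepsilon$. Our subject is the trade-off away from that corner.

### 1.2 Related work

Small-loss bounds go back to the multiplicative weights method [11]. Lazy algorithms appear in [12, 13], and Altschuler and Talwar [1] determined the optimal regret under a switching budget. Repeating a random loss over a block of rounds is the standard hard instance for switching budgets [1] and for delayed feedback [18]. Our lower bound scatters such blocks sparsely and combines them with group privacy.

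Data-independent fake switches were used for private OPE in [4, 5]. Theorem 1.2 shows that, in our setting, extra switches are necessary for every algorithm that beats $L^{2/3}/\varepsilon^{1/3}$ under pure privacy. For the usual neighboring relation, Asi et al. [3] obtained regret $\tilde O(\sqrt T+1/\varepsilon)$. Like them, we draw small pools from the multiplicative weights distribution. Our potential argument for counting epochs, our use of AboveThreshold to time switches, and our doubling scheme follow [14].

Lemma 3.1 is a counter in the spirit of [2], built on the binary tree mechanism [7, 9]. We prove it because we need a changing pool and an explicit dependence on $\delta$. Approximate DP can be converted to pure DP by mixing with a uniform output [15], but this requires $\delta$ to be smaller than the inverse number of outputs. We instead convert a hierarchy of counters one scale at a time. The conversion uses a filter on the realized likelihood ratio; see [17] and its references for filters of this kind.

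## 2 Preliminaries

An input is a sequence $S=(\ell_1,\dots,\ell_T)$ of functions $\ell_t:[N]\to[0,1]$, fixed in advance, with $N,T\ge2$. Put $h=\lfloor\log_2T\rfloor+1$ and $m=150h$. For a learning rate $\eta$, write
$$F_i(t)=\sum_{t'\le t}\ell_{t'}(i),\qquad \Phi_t=\sum_ie^{-\eta F_i(t-1)},\qquad P_t(i)=e^{-\eta F_i(t-1)}/\Phi_t .$$

**Lemma 2.1** ([6, 11]). *For $0<\eta\le1$, we have $\sum_t\sum_iP_t(i)\ell_t(i)\le L^\star+O(d/\eta+\eta L^\star)$.*

**Definition 2.2** (Edit privacy, after [2]). Two sequences of the same length are *edit neighbors* if one is obtained from the other by inserting a function at some position and dropping the last function. A mechanism $\mathcal A$ is *$(\varepsilon,\delta)$-edit-private* if
$$\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$$
for all edit neighbors $S,S'$ and all events $O$.

From now on, "private" means edit-private, and we omit $\delta$ when it is zero. A replacement can be simulated by two edits, so this notion implies the usual one up to constant factors.

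An edit changes each $F_i(t)$ by at most $1$, and hence each $\ln\Phi_t$ by at most $\eta$. In particular, sampling from $P_t$ is $2\eta$-private. We also use the following standard facts, which hold for any neighboring relation [10].

- **Composition.** An adaptive composition of $V$ mechanisms, each $\varepsilon_0$-private with $\varepsilon_0\le1$, is $V\varepsilon_0$-private. For any $\delta>0$, it is also $(\varepsilon_0\sqrt{2V\ln(1/\delta)}+2V\varepsilon_0^2,\delta)$-private.
- **Group privacy.** For inputs $k$ edits apart, $(\varepsilon,\delta)$-privacy gives the privacy inequality with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$.
- **AboveThreshold.** Given a threshold $\tau$, an accuracy $\alpha$, a failure probability $\beta$, and at most $T$ queries of sensitivity $\varsigma$, this mechanism is $8\varsigma\ln(2T/\beta)/\alpha$-private. With probability $1-\beta$, every query at which it continues is at most $\tau+\alpha$, and the query at which it halts is at least $\tau-\alpha$.

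We always take $\beta=1/(400mh^2T^2)$, so an instance of AboveThreshold is $O(h\varsigma/\alpha)$-private. We run $O(mh^2T)$ instances, so all are accurate with probability $1-O(1/T)$.

For $j\in[T]$, let $j^-$ be $j$ with its lowest nonzero binary digit cleared. Let $\mathrm{ch}(j)$ be the set of positive terms of the chain $j,j^-,j^{--},\dots$, and let $\mathrm{ch}(0)=\emptyset$. We use three elementary properties:

- $|\mathrm{ch}(j)|\le h$.
- Each integer lies in at most $h$ of the intervals $(j^-,j]$.
- For fixed $j'$, the set $\{j:j'\in\mathrm{ch}(j)\}$ is an interval.

## 3 Algorithm and analysis

Our learner simulates multiplicative weights by rejection sampling. It divides time into epochs, and at the start of each epoch it fills $m$ seats with sampled experts. A seat should be free with probability proportional to $e^{-\eta X}$, where $X$ is the loss of its expert within the epoch. The expert in the first free seat then has approximately the distribution $P_t$.

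> **Algorithm 1.** Input: $\eta$, $L$, and a veto rule. Set $V=\lfloor\ln N+\eta L\rfloor+2$ and $t_1=1$.
>
> 1. In each epoch $u<V$, run AboveThreshold with threshold $2$ and accuracy $1$. Before each round $t>t_u$, feed it $\ln(\Phi_{t_u}/\Phi_t)$. If it halts, epoch $u+1$ starts at $t_{u+1}=t$.
> 2. At the start of epoch $u$, draw $a_{u,1},\dots,a_{u,m}$ independently from $P_{t_u}$ and discard all vetoes.
> 3. In each round, let the veto rule create vetoes and end existing ones. Seat $b$ is *blocked* if it has an active veto, and *free* otherwise. Play $a_{u,b}$ for the first free seat $b$, or $a_{u,m}$ if there is none.

The epoch starts and the sampled experts form the *schedule*, which does not depend on the veto rule. For a round $t$ of epoch $u$, define
$$X_{t,b}=\min\big\{F_{a_{u,b}}(t-1)-F_{a_{u,b}}(t_u-1),\ H\big\},\qquad H=h/\eta .$$
For a fixed schedule, $X_{t,b}$ has sensitivity $2$ and is nondecreasing within an epoch. A *$k$-tick* is a round $t\equiv1\pmod k$ that does not start an epoch. The following lemma is proved in Appendix B.

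**Lemma 3.1** (Tracker). *Let $\varepsilon\le1$ and let $k\ge400mh^2/\varepsilon$ be an integer. There is an online mechanism that outputs estimates $\hat X_{t,b}$ before each round $t$ and has the following properties for every fixed schedule.*

1. *It is $(\varepsilon,e^{-\varepsilon k/(100h)})$-private.*
2. *The estimates are zero at the start of each epoch and otherwise change only at $k$-ticks.*
3. *With probability $1-T^{-2}$, we have $|\hat X_{t,b}-X_{t,b}|\le3k$ for all $t,b$.*

We give three veto rules, corresponding to $B_1$, $B_2$ and $B_3$. For every epoch and seat, each rule draws an independent uniform $U\in(0,1)$ and sets $\tau=\ln(1/U)/\eta$. A *permanent* veto lasts until the epoch ends.

**Rule I.** For every epoch and seat, feed the values $X_{t,b}$ to an $\varepsilon/(mV)$-private instance of AboveThreshold with threshold $\tau$. Veto the seat permanently when the instance halts.

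**Rule II** (for $0<\delta\le1/2$). Run the tracker with $k=\lceil800mh^2\ln(1/\delta)/\varepsilon\rceil$. Veto a seat permanently when its estimate first exceeds $\tau$.

Rule I reacts slowly, and Rule II is only approximately private. The third rule starts from a coarse, purely private estimate and corrects it using increasingly accurate trackers. A correction is never released. It only perturbs the rate of a stream of temporary decoy vetoes, through the following filter. A finer tracker has a larger privacy failure probability, but its corrections are smaller, so it can use a tighter filter.

> **Filter$(p,G)$**, for $0<p\le1$ and $G\ge1$. Let $\mu_x=\mathrm{Ber}(1-e^{-p-x})$ and initialize $W=1$. On input $x\in[-p/2,p/2]$, set $x'=x$ if $|\ln W|\le G-1$, and $x'=0$ otherwise. Output $z\sim\mu_{x'}$ and multiply $W$ by $\mu_{x'}(z)/\mu_0(z)$.

**Lemma 3.2.** *(a) For any two input sequences of the same length, the probabilities of any output sequence are within a factor $e^{2G}$.*

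*(b) If the inputs satisfy $\sum_jx_j^2\le pG/10$, the outputs can be coupled with independent samples from the $\mu_{x_j}$ so that they all agree with probability at least $1-2e^{1-G/2}$.*

*Proof.* We have $\mu_x(0)/\mu_0(0)=e^{-x}$, and concavity gives $\mu_x(1)/\mu_0(1)\in[1/2,3/2]$. Each step therefore changes $\ln W$ by at most $1$, so $|\ln W|\le G$ always. The probability of an output sequence is the final value of $W$ times $\prod_j\mu_0(z_j)$. This proves (a).

For (b), draw $z_j\sim\mu_{x_j}$ independently and let $W_j=\prod_{i\le j}\mu_{x_i}(z_i)/\mu_0(z_i)$. Then $1/W_j$ is a martingale with mean $1$. The $j$-th factor of $W$ has mean
$$1+\frac{(e^{-p}-e^{-p-x_j})^2}{e^{-p}(1-e^{-p})}\le1+\frac{5x_j^2}p ,$$
so $W_j$ is a submartingale with mean at most $e^{G/2}$. By Doob's inequality, $\max_j|\ln W_j|>G-1$ has probability at most $e^{1-G}+e^{1-G/2}$. Outside this event, the filter never alters an input. ∎

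**Rule III.** This rule takes an integer $k_0$. For a sufficiently small absolute constant $c_0$, it requires
$$\eta\ge\frac1T,\qquad \eta V\le\frac{c_0\varepsilon}{h^7},\qquad \frac{1600mh^3}\varepsilon\le k_0\le\frac1{200h\eta}.\tag{1}$$
Let $k_r=2^rk_0$, and let $s$ be the largest integer with $k_s\le1/(200h\eta)$. Set
$$\varepsilon'=\frac\varepsilon{4h},\qquad G_r=\frac{\varepsilon'k_r}{400h},\qquad \gamma=\frac{2\cdot10^8mh^4\eta V}\varepsilon,\qquad p_r=\gamma+120\eta k_r .$$
It follows from (1) that
$$s\le h,\qquad H/k_s\le400h^2,\qquad G_r\ge mh,\qquad \sum_{r<s}p_r\le h\gamma+120\eta k_s\le\frac1h.\tag{2}$$
For every seat, the rule maintains estimates $A^0,\dots,A^s$, which are reset to zero at the start of each epoch.

1. *Top level.* For every epoch and seat, run $\lfloor H/k_s\rfloor$ instances of AboveThreshold with accuracy $k_s$ and thresholds $k_s,2k_s,\dots$. Feed them $X_{t,b}$ at the $k_s$-ticks. Let $A^s$ be $k_s$ times the number of instances that have halted. Veto the seat permanently when $A^s$ first exceeds $\tau$.
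2. *Lower levels.* For each $r<s$, run an independent tracker with parameters $\varepsilon'$ and $k_r$. Set $A^r$ to the tracker's estimate whenever the two differ by more than $7k_r$. Let $D^r$ be $A^r-A^{r+1}$ clipped to $[-30k_r,30k_r]$.
3. *Temporary vetoes.* Each level $r<s$ has one copy of Filter$(p_r,G_r)$, shared by all epochs and seats. For a given epoch and seat, let $D^r_j$ be the value of $D^r$ at the epoch's $j$-th $k_r$-tick, with $D_0^r=0$. At that tick, feed the filter $\eta(D_j^r-D^r_{j^-})$, whose absolute value is at most $p_r/2$. If it outputs $1$, create a veto on the seat. The veto is active while $j\in\mathrm{ch}(j_r(t))$, where $j_r(t)$ counts the $k_r$-ticks in $(t_u,t]$.

### 3.1 Privacy analysis

**Lemma 3.3.** *The schedule is an adaptive composition of at most $V$ mechanisms, each $O(h\eta)$-private.*

*Proof.* An epoch uses $m$ samples, each $2\eta$-private, and at most one instance of AboveThreshold, with sensitivity $2\eta$ and accuracy $1$. ∎

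**Lemma 3.4.** *For every fixed schedule, the vetoes of Rules I and III are $\varepsilon$-private, and those of Rule II are $(\varepsilon,\delta)$-private.*

*Proof.* The claim for Rule I follows from composition, and that for Rule II from Lemma 3.1.

In Rule III, the top level uses at most $400h^2mV$ instances, each with privacy parameter $O(h/k_s)=O(h^2\eta)$. The total is $O(h^5\eta V)\le\varepsilon/2$ by (1). The permanent vetoes are a post-processing of the trajectory $A^s$. It remains to show that, for fixed $A^s$, the filter outputs are $\varepsilon/2$-private.

The trajectories $A^0,\dots,A^{s-1}$ are independent, and $A^r$ is $(\varepsilon',e^{-4G_r})$-private by Lemma 3.1. Fix an outcome of all the filters, and let $f(A^0,\dots,A^{s-1})$ be its conditional probability. The function $f$ does not otherwise depend on the input.

Now fix every argument of $f$ except $A^r$. This argument affects only the filter of level $r$ and, if $r\ge1$, that of level $r-1$. Since $G_{r-1}=G_r/2$, Lemma 3.2(a) gives $\sup f\le e^{3G_r}\inf f$. Taking expectations over $A^r$ on neighbors $S$ and $S'$, we obtain
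$$\mathbb E_Sf\le e^{\varepsilon'}\mathbb E_{S'}f+e^{-4G_r}\sup f\le(e^{\varepsilon'}+e^{-G_r})\,\mathbb E_{S'}f\le e^{2\varepsilon'}\mathbb E_{S'}f .$$
The last step uses $e^{-G_r}\le e^{-mh}\le\varepsilon'$, which holds because (1) implies $\varepsilon\ge1/T$. Changing the laws of $A^0,\dots,A^{s-1}$ one at a time costs a total factor of $e^{2s\varepsilon'}\le e^{\varepsilon/2}$. ∎

The learner's outputs are a function of the schedule and the vetoes. Its privacy parameters are therefore at most the sums of theirs.

### 3.2 Regret analysis

Call a veto rule *$\Delta$-faithful* if the following holds for every input, fixed schedule, and round $t$ of an epoch $u$. There are a number $c_t\in[1/e,1]$, depending only on $t$ and $t_u$, and independent uniform variables $U_1,\dots,U_m$, coupled with the rule, such that with probability $1-O(1/T)$ every seat satisfies
$$b\text{ free}\ \Rightarrow\ U_b\le c_te^{-\eta(X_{t,b}-\Delta)},\qquad b\text{ blocked}\ \Rightarrow\ U_b\ge c_te^{-\eta(X_{t,b}+\Delta)}.\tag{3}$$

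**Lemma 3.5.** *If $L^\star\le L$ and the rule is $\Delta$-faithful with $1\le\Delta\le1/\eta$, then Algorithm 1 has expected regret $O(d/\eta+\eta\Delta L)$.*

*Proof.* Suppose the instances in step 1 of Algorithm 1 are accurate; the opposite event adds $O(1)$ to the regret. Each completed epoch decreases $\Phi$ by a factor of at least $e$. Since $N=\Phi_1\ge\Phi_t\ge e^{-\eta L}$, epoch $V$ is never reached. Hence $\Phi_t\ge e^{-3}\Phi_{t_u}$ in every round $t$ of every epoch $u$.

Condition on epoch starts with this property, and fix $t$ in epoch $u$. The pairs $(a_{u,b},U_b)$ are independent, each with law $P_{t_u}\times\mathrm{Unif}(0,1)$. Let $x(i)=\min\{F_i(t-1)-F_i(t_u-1),H\}$, and set
$$Z=\sum_iP_{t_u}(i)e^{-\eta x(i)}\ge\frac{\Phi_t}{\Phi_{t_u}}\ge e^{-3},\qquad q=c_te^{-\eta\Delta}Z\ge e^{-5}.$$
Each seat satisfies the second inequality in (3) with probability $1-q$. The probability that (3) holds and all seats are blocked is thus at most $(1-q)^m\le1/T$. The probability that (3) holds and the first free seat contains expert $i$ is at most
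$$\sum_{b\ge1}(1-q)^{b-1}P_{t_u}(i)\,c_te^{-\eta(x(i)-\Delta)}=e^{2\eta\Delta}\,\frac{P_{t_u}(i)e^{-\eta x(i)}}Z\le e^{2\eta\Delta}\Big(P_t(i)+\frac{e^3P_{t_u}(i)}T\Big).$$
Here we used $e^{-\eta x(i)}\le e^{-\eta(F_i(t-1)-F_i(t_u-1))}+e^{-h}$ and both lower bounds on $Z$. Therefore
$$\mathbb E\,\ell_t(i_t)\le e^{2\eta\Delta}\sum_iP_t(i)\ell_t(i)+O(1/T).$$
Sum over $t$, use $e^{2\eta\Delta}=1+O(\eta\Delta)$, and apply Lemma 2.1. ∎

**Lemma 3.6.** *The three rules have the following guarantees on every input.*

| Rule | Faithful with $\Delta=$ | Expected number of switches |
|---|---|---|
| I | $O(h^2V/\varepsilon)$ | $O(hV)$ |
| II | $O(h^3\ln(1/\delta)/\varepsilon)$ | $O(hV)$ |
| III | $10k_0$ | $O\big(hV+h^6\eta VT/(\varepsilon k_0)+h^2\eta T\big)$ |

*Proof.* *Switches.* A switch requires an epoch to start or a veto to begin or end. Each veto is active on an interval, and there are at most $mV$ permanent vetoes. In Rule III, the filter of level $r$ receives at most $mT/k_r$ inputs, and each produces a veto with probability at most $3p_r/2$. The expected number of temporary vetoes is thus $O(mT\gamma/k_0+mh\eta T)$, as claimed.

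*Rules I and II.* Take $c_t=1$, and let $U_b$ be the variable that defines $\tau$. Let $\Delta$ be the accuracy of AboveThreshold or of the tracker, respectively. When these mechanisms are accurate, a free seat has $X_{t,b}\le\tau+\Delta$. By monotonicity, a blocked seat has $X_{t,b}\ge\tau-\Delta$. This is (3).

*Rule III.* With probability $1-O(1/T)$, the trackers and the top-level instances are all accurate. We claim that on this event, for every $r\le s$,
$$|A^r-X_{t,b}|\le10k_r,\quad\text{and }A^r\text{ changes at most }H/k_r\text{ times per epoch and seat.}\tag{4}$$
For $r<s$, the error is at most $7k_r+3k_r$. A change requires $X_{t,b}$ to have grown by more than $7k_r-6k_r$ since the previous change or the start of the epoch. For $r=s$, the number of changes is at most the number of instances. If $a$ instances have halted at a tick, accuracy gives $(a-1)k_s\le X_{t,b}\le(a+2)k_s$. Moreover, $X_{t,b}$ grows by at most $k_s$ before the first tick and between ticks. This proves (4).

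By (4), the clipping of $D^r$ is inactive, and $D^r$ changes at most $2H/k_r$ times per epoch and seat. Each change affects at most $h$ filter inputs. The sum of the squared inputs at level $r$ is therefore at most
$$mV\cdot\frac{2H}{k_r}\cdot h\cdot(60\eta k_r)^2=7200\,mh^2\eta Vk_r\le\frac{\gamma G_r}{10}\le\frac{p_rG_r}{10}.$$
Condition on trajectories $A^0,\dots,A^s$ satisfying (4). By Lemma 3.2(b) and (2), we may replace all filter outputs by independent samples from the corresponding $\mu_x$, except with probability $O(1/T)$.

After this replacement, the seats are independent. The inputs along $\mathrm{ch}(j_r(t))$ sum to $\eta D^r$, so a seat is free with probability
$$e^{-\eta A^s}\prod_{r<s}\exp\big(-p_r|\mathrm{ch}(j_r(t))|-\eta D^r\big)=c_te^{-\eta A^0},$$
where $c_t=\exp(-\sum_{r<s}p_r|\mathrm{ch}(j_r(t))|)$. By (2), $c_t\ge1/e$. We can represent the event that seat $b$ is free as $U_b\le c_te^{-\eta A^0}$, with independent uniforms that are also independent of the trajectories. Now (4) gives (3) with $\Delta=10k_0$. ∎

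**Proof of Theorem 1.1.** If $L\ge d^2/\varepsilon$, then $B_0\le L/d$ and $d/\varepsilon\le B_1\le L/d$, so $B^\star\le2L/d$. In particular, $\sqrt{LdB^\star}=O(d^2/\varepsilon)$ at $L=d^2/\varepsilon$. By increasing $L$ if necessary, we may therefore assume $L\ge d^2/\varepsilon$.

Let $R=\sqrt{LdB^\star}+d^2/\varepsilon$ and $\Gamma=C'h^7$, where $C'$ is a sufficiently large constant. If $\Gamma R>T$, playing a fixed expert suffices. Otherwise set $\eta=d/(\Gamma R)\ge1/T$.

The number $v=\sqrt{Ld/B^\star}$ satisfies $d/\sqrt2\le v\le K$ and $\eta L\le v/\Gamma$. Hence $V\le4d+v/\Gamma\le7v$, and
$$\eta\le\frac\varepsilon{\Gamma d},\qquad \eta V\le\frac{7d}{\Gamma B^\star},\qquad \eta B^\star\le\frac2\Gamma .\tag{5}$$
Since $V\le4d+K/\Gamma$, the $O(hV)$ terms in Lemma 3.6 are at most $K/2$ when $C$ and $C'$ are large. We run one of the rules with parameters $(\varepsilon/2,\delta/2)$, according to which of $B_1,B_2,B_3$ is smallest.

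*Case 1: $B_1$ is smallest.* Use Rule I. Since $B^\star\ge d/\varepsilon$, (5) gives $\eta V\le7\varepsilon/\Gamma$, so the schedule is $\varepsilon/2$-private. Also $v/\varepsilon=\sqrt{B_1^3/B^\star}\le B^\star$, so $\Delta=O(h^2B^\star)$.

*Case 2: $B_2$ is smallest.* Use Rule II, for which $\Delta=O(h^3B^\star)$. By (5) and $B^\star\ge B_2$, we have $\eta^2V\ln(1/\delta)\le7\varepsilon^2/\Gamma^2$. Advanced composition makes the schedule $(\varepsilon/2,\delta/2)$-private.

*Case 3: $B_3$ is smallest.* Use Rule III with $k_0=\lceil3200mh^3B^\star\rceil$, so that $\Delta=O(h^4B^\star)$. Again $B^\star\ge d/\varepsilon$. Hence (5) shows that the schedule is $\varepsilon/2$-private and that (1) holds with $\varepsilon/2$. For the two remaining terms in the number of switches, note that $Td/(\varepsilon B_3^2)\le K$ and $L=\varepsilon^2B_1^3/d\ge\varepsilon^2B_3^3/d$. Thus
$$\frac{h^6\eta VT}{\varepsilon k_0}=O\Big(\frac{h^2Td}{\Gamma\varepsilon B_3^2}\Big)=O\Big(\frac{h^2K}\Gamma\Big),\qquad h^2\eta T\le\frac{h^2T}\Gamma\sqrt{\frac d{LB_3}}\le\frac{h^2Td}{\Gamma\varepsilon B_3^2}\le\frac{h^2K}\Gamma .$$
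Together they contribute at most $K/2$ switches.

In each case, Lemmas 3.3 and 3.4 give $(\varepsilon,\delta)$-privacy, and the budget is respected. Moreover, $\Delta=O(h^4B^\star)$, which is at most $1/\eta$ by (5). Lemma 3.5 bounds the regret by $O(\Gamma R+h^4\eta B^\star L)=O(\Gamma R)$. ∎

## 4 Lower bound

The hard input consists of rare bursts of loss with random signs. To achieve small regret, the learner must react to a burst while it lasts. Prepending a few rounds makes such reactions impossible, and privacy requires that they remain plausible as coincidences. They are plausible only if the learner switches often anyway.

**Proof of Theorem 1.2.** Let $c=10^{-4}$, $\bar B=\max\{B_0,\min(B_1,B_2,B_3)\}$, and $B=\lceil c\bar B\rceil$. Then $B\ge cB^\star/2$, and either $B=1$ or $B\le2c\bar B$. The hypotheses give $\bar B\le L/d$ and $d\le L$, so $dB\le L$. Set
$$n=d\Big\lfloor\frac L{dB}\Big\rfloor\ge\frac L{2B},\qquad J=\Big\lfloor\frac TB\Big\rfloor\ge n,\qquad \rho=\frac nJ\le\frac{2nB}T .$$

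*The input.* Fix a surjection $w:[N]\to\{-1,1\}^d$, and divide the first $JB$ rounds into $J$ blocks of length $B$. Draw $\sigma_1,\dots,\sigma_J$ in order. While fewer than $n$ earlier values are nonzero, $\sigma_j$ equals $1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise. After that, $\sigma_j=0$.

Let $g_j\in[d]$ be congruent modulo $d$ to the number of nonzero values before block $j$. Throughout block $j$, use the loss
$$\ell_t(i)=\tfrac12\big(|\sigma_j|-\sigma_jw_{g_j}(i)\big).$$
The remaining rounds have zero loss. At most $nB\le L$ loss functions are nonzero.

*The regret.* Let $y_j$ be the value of $w_{g_j}(i_t)$ in the first round of block $j$, and let $y_j+u_j$ be its average over the block. Define
$$A=\sum_{g=1}^d\Big|\sum_{j:g_j=g}\sigma_j\Big|,\qquad M=\sum_j\sigma_ju_j,\qquad Q=\sum_ju_j^2 .$$
The regret equals $\frac B2(A-M-\sum_j\sigma_jy_j)$. Since $y_j$ is chosen before $\sigma_j$ is observed, the expected regret is $\frac B2(\mathbb EA-\mathbb EM)$.

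A binomial variable with integer mean $n$ has median $n$ [16], so there are exactly $n$ bursts with probability at least $1/2$. In that case each coordinate receives $n/d$ independent uniform signs. A sum of $k$ such signs has expected absolute value at least $\sqrt{k/2}$ by Khintchine's inequality. Therefore $\mathbb EA\ge\sqrt{nd/8}$.

We will show that
$$\mathbb EM\le16\sqrt{c\,nd}=0.16\sqrt{nd}.\tag{6}$$
The expected regret is then $\Omega(B\sqrt{nd})=\Omega(\sqrt{LdB^\star})$, and some fixed input attains this bound.

If $B=1$, then $M=0$, so assume $2\le B\le2c\bar B$. We have $|u_j|\le2$, and $u_j=0$ unless the learner switches inside block $j$. Consequently,
$$\mathbb EM\le2K,\qquad \mathbb EQ\le4\min\{K,J\}.$$
If $\bar B=B_0$, then $nd\ge K^2/(4c)$ and (6) follows. We may thus assume $B\le2c\min(B_1,B_2,B_3)$.

*The shifted run.* Let $P$ be the joint law of $\sigma$ and the outputs. Let $P'$ be their joint law when $B-1$ zero functions are prepended to the input and the result is truncated to length $T$. We regard $u_j$, $M$ and $Q$ as the same functions of $\sigma$ and the outputs under both laws. Unmarked expectations refer to $P$.

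Under $P'$, the outputs through round $jB$ depend only on $\sigma_1,\dots,\sigma_{j-1}$ and the learner's coins. The same is therefore true of $u_j$. For $0<\theta\le1$, the conditional expectation of $e^{\theta\sigma_ju_j}$ given these variables is at most
$$1+\rho(\cosh(\theta u_j)-1)\le e^{\rho\theta^2u_j^2}.$$
It follows that $Y=\theta M-\rho\theta^2Q$ satisfies $\mathbb E_{P'}e^Y\le1$.

*Applying privacy.* Put $\kappa=(B-1)\varepsilon$. By group privacy, the measure $\mu=\min(P,e^\kappa P')$ has mass $1-\omega$, where
$$\omega\le(B-1)e^\kappa\delta\le(B-1)T^{-2}.$$
The second inequality uses $\kappa\le\frac13\ln(1/\delta)$ and $\delta\le T^{-3}$. From $Y\le\kappa-1+e^{Y-\kappa}$ we get $\int Y\,d\mu\le\kappa+\omega$. Since $Y\le2n$ always, $n\le T$, and $\varepsilon\ge1/T$, we conclude that
$$\mathbb EY\le\kappa+3n\omega\le4\kappa .$$
Hence $\mathbb EM\le4\kappa/\theta+4\theta\rho\min\{K,J\}$. Optimizing over $\theta\in(0,1]$ gives
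$$\mathbb EM\le8\max\Big\{\kappa,\ \sqrt{\kappa\rho\min\{K,J\}}\Big\}.\tag{7}$$

From $B\le2cB_1$ we obtain $\kappa^2/(nd)\le2\varepsilon^2B^3/(Ld)\le16c^3\le4c$. From $B\le2cB_3$, either $B\le4cd/\varepsilon$ or $B\le4c\sqrt{Td/(\varepsilon K)}$. Therefore
$$\frac{\kappa\rho\min\{K,J\}}{nd}\le\min\Big\{\frac{2\varepsilon B^2K}{Td},\ \frac{\varepsilon B}d\Big\}\le4c .$$
Substituting both estimates into (7) proves (6). ∎

## 5 Discussion and future work

We have characterized the trade-off between small-loss regret and switching when privacy must cover insertions and deletions. Laziness survives under approximate privacy. Under pure privacy, improving on $(Ld)^{2/3}/\varepsilon^{1/3}$ requires switching at a rate that does not vanish as $T$ grows with $L$ fixed. Decoy vetoes attain the optimal trade-off for every budget above $Cd\log T$.

The factor $\log^7T$ has not been optimized, and we do not know how much of it is necessary. We have also not determined the optimal additive term when $L$ is below the threshold in Section 1.1. Finally, our budgets hold in expectation and our adversary is oblivious. It would be interesting to find the corresponding trade-off for online convex optimization.

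## A Algorithm without prior knowledge of $L^\star$

**Lemma A.1.** *If $K\ge2Chd\log T$, Theorem 1.1 holds with $L=L^\star$ for an algorithm that is not given $L^\star$, at the cost of a further $\mathrm{polylog}\,T$ factor in the regret.*

*Proof.* We adapt the doubling scheme of [14]. An insertion affects every later phase, so we divide the privacy budget among the phases.

Let $\alpha=\Theta(h^2/\varepsilon)$ be the accuracy of an $\varepsilon/(2h)$-private AboveThreshold for queries of sensitivity $1$. In phase $y\in[h]$, run a fresh copy of the algorithm of Theorem 1.1 with loss bound $L_y=2^{y+1}\alpha$, privacy parameters $(\varepsilon/(2h),\delta/h)$, and budget $K/(2h)$. If $y<h$, feed $\min_iF_i(t)$ to AboveThreshold with threshold $2^y\alpha$ after each round $t$, and end the phase when it halts. The expected number of switches is at most $K/2+h\le K$.

The phase boundaries are $\varepsilon/2$-private. The restrictions of two neighbors to a fixed window are equal or are neighbors, and in the latter case they extend to neighbors of length $T$. The outputs within the window do not depend on the extension. Composing over the phases gives $(\varepsilon,\delta)$-privacy.

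Suppose the threshold instances are accurate, which fails with probability $O(1/T)$. Since $\min_iF_i(t)$ grows by at most $1$ per round, induction gives $\min_iF_i(t)\le2^y\alpha+\alpha+1\le L_y$ throughout phase $y<h$. Also $L_h\ge T$. Thus the losses of each phase, padded with zeros, satisfy its loss bound.

Phase $y+1$ starts only if $L^\star\ge2^{y-1}\alpha$, so every bound used is at most $8L^\star+4\alpha$. The boundaries are independent of the coins of the copies, and the optimal losses of the phases sum to at most $L^\star$. The total regret is therefore at most $O(1)$ plus the sum of $h$ bounds from Theorem 1.1. Each is within a $\mathrm{polylog}\,T$ factor of the claimed bound. ∎

## B Construction of the tracker

We first record two properties of the noise in the binary tree mechanism. *Tree noise of scale $\lambda$* is the process defined by $\xi_0=0$ and $\xi_j=\xi_{j^-}+\nu_j$, where the $\nu_j$ are independent $\mathrm{Lap}(\lambda)$ variables and $j\le J\le T$. Its density is proportional to $\exp(-\sum_j|\xi_j-\xi_{j^-}|/\lambda)$.

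- **Shifts.** Translating by a vector $x$ with $x_0=0$ changes the logarithm of the density by at most $(h/\lambda)\sum_j|x_j-x_{j-1}|$. This holds because each index lies in at most $h$ intervals $(j^-,j]$.
- **Tails.** Since $\mathbb Ee^{\nu_j/(2\lambda)}=4/3$, we have $\Pr[\max_j|\xi_j|>a]\le2T(4/3)^he^{-a/(2\lambda)}\le e^{2h-a/(2\lambda)}$.

**Proof of Lemma 3.1.** Extend each $F_i$ to $[0,T]$ by linear interpolation, and let $J=\lfloor(T-1)/k\rfloor$. Draw tree noise $\xi$ of scale $3h/\varepsilon$. For each seat $b$, draw independent tree noise $\zeta_{\cdot,b}$ of scale $9mh/\varepsilon$. Define hidden cut points by $c_0=0$ and
$$c_j=(j-\tfrac12)k+\mathrm{clip}_{[-k/4,\,k/4]}(\xi_j).$$
Before round $jk+1$, let $i$ be the expert occupying seat $b$ in that round, and compute
$$Y_{j,b}=F_i(c_j)-F_i(c_{j-1}),\qquad C_{j,b}=\sum_{j'\le j}Y_{j',b}+\zeta_{j,b}.$$
This uses only observed losses, since $c_j\le jk$. Put $C_{0,b}=0$ and $j(t)=\lfloor(t-1)/k\rfloor$. In epoch $u$, let $\hat X_{t,b}$ be $C_{j(t),b}-C_{j(t_u),b}$ clipped to $[0,H]$. Property 2 is immediate.

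*Accuracy.* The blocks with $j(t_u)<j\le j(t)$ all use the expert $i=a_{u,b}$, so their sum is $F_i(c_{j(t)})-F_i(c_{j(t_u)})$. Since $0\le t-1-c_{j(t)}\le2k$ for every $t$, this sum is within $2k$ of $F_i(t-1)-F_i(t_u-1)$. By the tail bound, all $|\zeta_{j,b}|$ are at most $k/2$, except with probability
$$me^{2h-\varepsilon k/(36mh)}\le me^{-9h}\le T^{-2}.$$
Clipping both quantities to $[0,H]$ cannot increase their difference. This proves property 3.

*Privacy.* Let $S'$ be obtained from $S$ by inserting a function $v$ at position $p$. Its cumulative losses satisfy
$$F_i'(x)=F_i(x)\ \text{ for }x\le p-1,\qquad F_i'(x+1)=F_i(x)+v(i)\ \text{ for }p-1\le x\le T-1 .$$
We match the cut points of the two runs through the piecewise linear bijection
$$\phi(x)=x+\mathrm{clip}_{[0,1]}\big(4(x-p+1)/k\big),$$
applied to each coordinate. Call $c\in\mathbb R^J$ *regular* if $|c_j-(j-\frac12)k|\le k/4$ for all $j$. Let $\mathcal G$ be the set of $c$ for which both $c$ and $\phi(c)$ are regular. For $c\in\mathcal G$, the coordinates increase, and at most one lies in the window $[p-1,\,p-1+k/4]$. We compare three factors on $\mathcal G$.

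1. The sequence $\phi(c_j)-c_j$ is nondecreasing and lies in $[0,1]$. By the shift bound, the densities of the unclipped cut vector at $c$ and at $\phi(c)$ are within a factor $e^{\varepsilon/3}$.
2. The Jacobian of $\phi$ lies in $[1,1+4/k]\subseteq[1,e^{\varepsilon/3}]$ almost everywhere.
3. Let $e_j=F'(\phi(c_j))-F(c_j)\in\mathbb R^N$. It equals $0$ before the window and $v$ after it, and it has entries in $[-1,1]$ inside it. Hence $\sum_j\|e_j-e_{j-1}\|_\infty\le3$, which gives $\sum_j|Y'_{j,b}-Y_{j,b}|\le3$ for every seat. By the shift bound for $\zeta$, the conditional densities of $(C_{j,b})$ given $(S,c)$ and given $(S',\phi(c))$ are within a factor $e^{\varepsilon/3}$.

Let $O$ be any output event, and let $c$ denote the unclipped cut vector. A change of variables shows that
$$\Pr_S[O,\ c\in\mathcal G]\qquad\text{and}\qquad\Pr_{S'}[O,\ c\in\phi(\mathcal G)]$$
are within a factor $e^\varepsilon$ of each other.

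The map $\phi$ moves each coordinate by at most $1\le k/8$. Thus both $\mathcal G$ and $\phi(\mathcal G)$ contain every cut vector with $\max_j|\xi_j|\le k/8$. Each complement has probability at most
$$e^{2h-\varepsilon k/(48h)}\le e^{-\varepsilon k/(100h)}.$$
This gives the privacy inequality in both directions and proves property 1. ∎
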